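# A SHORT PROOF OF THE DISTURBANCE THEOREM IN QUANTUM ESTIMATION FOR THE GAUSSIAN *P*-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuda, Matsumoto and Hayashi showed that Hayashi's estimators for the Gaussian $P$-function become biased and inconsistent when the beam splitters have random transparencies. Their proof uses recurrences for mixed moments, up to order four, of pairs of output beams. We give a short proof based on one scalar recursion. Its expectation gives all the exact formulas, and the triangle inequality gives the variance bound. The bound $O(n^{-2\epsilon})$, originally stated for small noise level $\epsilon$, turns out to hold exactly when $\epsilon\le 1/2$.

*Key words and phrases:* beam splitter, counting measurement, heterodyne measurement, quantum Gaussian state, smoothing transformation.

## 1. Introduction

In quantum estimation, the statistician chooses a physical operation and a measurement as well as an estimator. An operation that makes the samples interact can improve the accuracy, but it has to be carried out by imperfect devices. For the Gaussian $P$-function, the effect of this imperfection is a question about normal and Poisson variables, and no operator theory is needed below.

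The general theory goes back to Helstrom [5]. For the location parameters of the Gaussian $P$-function, the optimal unbiased schemes are due to Yuen and Lax [11] and Holevo [6]. Hayashi [4] included the scale parameter and found an asymptotically optimal scheme, in which beam splitters collect the signal of $n$ samples in one beam. Following a report of Tsuda [9], Tsuda, Matsumoto and Hayashi [10] studied this scheme with randomly perturbed beam splitters. Their Theorem 1 gives the means of the three estimators, the variances of the two location estimators, and a bound for the variance of the scale estimator. Its proof sets up recurrences for mixed moments at pairs of outputs, and leaves their solution to the reader. We know of no later proof. (We have seen only the opening of [9], so our comparisons refer to [10].) Recently, Arnhem and Filip [1] considered the same network with exact beam splitters and fluctuating inputs.

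We prove the whole theorem by conditioning on the beam splitters. The network is then an orthogonal matrix, so it leaves the Gaussian noise unchanged, and the signal energy missing from the first beam is found in the others. All the required quantities therefore depend on one random number $S$, the gain of the first beam. The only moment of $S$ above the second that is needed is bounded by one inequality and never computed.

The ingredients have precedents. The induction along the first beam, with its two independent halves, is already in [10]. The recursion for $S$ is a smoothing transformation with the weights of Kac's model, where conditioning on the weights is a standard device; see Gabetta and Regazzini [3] and Bassetti, Ladelli and Matthes [2]. Bounding a higher moment of such a recursion by lower ones is an idea from Kahane and Peyrière [7]. The photon-counting moments in Section 3 are also well known; see, for example, Parthasarathy and Sengupta [8]. Our contribution is the reduction to $S$ and the resulting short argument, which uses no result of these papers.

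## 2. Problem

We use the model of [10]. Let $n=2^m$ with $m\ge1$. The complex amplitudes of the samples are $A_j+iB_j$ $(j=1,\dots,n)$, where the $2n$ real variables are independent and

$$
A_j\sim N(\theta,\nu/2),\qquad B_j\sim N(\eta,\nu/2).
$$

The parameters $\theta,\eta\in\mathbf R$ and $\nu>0$ are unknown. We put $r:=\theta^2+\eta^2$.

A beam splitter of transparency $\cos^2\tau$ between beams $j$ and $k$ acts on each of the vectors $A$ and $B$ by the rotation

$$
(v_j,v_k)\ \mapsto\ (v_j\cos\tau+v_k\sin\tau,\ -v_j\sin\tau+v_k\cos\tau).
$$

(The first display of this map in [10] has a misprinted index. The diagram and the proof there use the form above.) The operation has $m$ steps. Step $t$ rotates every pair $(j,j+2^{t-1})$ with $j\equiv1\pmod{2^t}$, and each rotation has its own angle. Let $G$ be the product of these rotations, and let $A':=GA$ and $B':=GB$.

The heterodyne measurement on the first beam gives $(X_1,Y_1)$, and the counting measurement on the other beams gives $Z_2,\dots,Z_n$. Given the amplitudes and the angles, these observations are independent, with

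$$
X_1\sim N(A_1',1/2),\qquad Y_1\sim N(B_1',1/2),\qquad Z_j\sim \mathrm{Poisson}(\Lambda_j),
$$

where $\Lambda_j:=(A_j')^2+(B_j')^2$. Hayashi's estimators are

$$
\hat\theta:=\frac{X_1}{\sqrt n},\qquad \hat\eta:=\frac{Y_1}{\sqrt n},\qquad \hat\nu:=\frac1{n-1}\sum_{j=2}^n Z_j .
$$

Every statement about $\hat\theta$ applies to $\hat\eta$ after replacing $\theta$ by $\eta$.

## 3. Hayashi's estimation with fixed angles

In this section the angles are arbitrary but fixed. Let

$$
u:=G(1,\dots,1)^{\mathsf T},\qquad S:=u_1 .
$$

Since $G$ is orthogonal, we have

$$
\sum_{j=2}^n u_j^2=n-S^2, \tag{3.1}
$$

and the $2n$ variables $A_j'\sim N(\theta u_j,\nu/2)$, $B_j'\sim N(\eta u_j,\nu/2)$ are again independent. Hence the observations are independent, and $X_1\sim N(\theta S,(1+\nu)/2)$.

The square of an $N(\mu,\nu/2)$ variable has mean $\mu^2+\nu/2$ and variance $2\nu\mu^2+\nu^2/2$. So $\Lambda_j$ has mean $\nu+ru_j^2$ and variance $\nu^2+2\nu ru_j^2$. The Poisson mixture $Z_j$ has mean $E(\Lambda_j)$ and variance $E(\Lambda_j)+V(\Lambda_j)$. Summing over $j\ge2$ by (3.1), we get

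$$
E(\hat\nu\mid G)=\nu+r\,\frac{n-S^2}{n-1},\qquad
V(\hat\nu\mid G)=\frac{\nu(\nu+1)}{n-1}+(2\nu+1)\,r\,\frac{n-S^2}{(n-1)^2}. \tag{3.2}
$$

Since $0\le S^2\le n$, this variance is $O(n^{-1})$ uniformly in the angles.

**REMARK 1.** In the ideal operation every angle is $\pi/4$. Then $S=\sqrt n$, and the three estimators are unbiased.

## 4. Noisy transformation

Now let the angles be independent $N(\pi/4,\epsilon\log2)$ variables, independent of the amplitudes. By Section 3 and the laws of total expectation and total variance,

$$
E(\hat\theta)=\frac{\theta\,E(S)}{\sqrt n},\qquad
V(\hat\theta)=\frac{1+\nu}{2n}+\frac{\theta^2\,V(S)}{n}, \tag{4.1}
$$

$$
E(\hat\nu)=\nu+r\,\frac{n-E(S^2)}{n-1},\qquad
V(\hat\nu)=O(n^{-1})+\frac{r^2\,V(S^2)}{(n-1)^2}. \tag{4.2}
$$

It remains to find $E(S)$ and $E(S^2)$, and to bound $V(S^2)$. To state the result, we put

$$
\kappa:=4^{-\epsilon}\sum_{t=0}^{m-1}2^{(1-\epsilon)t}=\frac{n^{1-\epsilon}-1}{2^{1+\epsilon}-2^{2\epsilon}},
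$$

where the fraction is read as its limit $m/4$ when $\epsilon=1$.

**THEOREM 1.** *For every $\epsilon>0$,*

$$
E(\hat\theta)=n^{-\epsilon/2}\theta,\qquad E(\hat\eta)=n^{-\epsilon/2}\eta, \tag{4.3}
$$

$$
V(\hat\theta)=\frac{1+\nu}{2n}+\Big(\frac{1+\kappa}{n}-n^{-\epsilon}\Big)\theta^2, \tag{4.4}
$$

$$
V(\hat\eta)=\frac{1+\nu}{2n}+\Big(\frac{1+\kappa}{n}-n^{-\epsilon}\Big)\eta^2, \tag{4.5}
$$

$$
E(\hat\nu)=\nu+\Big(1-\frac{\kappa}{n-1}\Big)(\theta^2+\eta^2). \tag{4.6}
$$

*Moreover, as $n\to\infty$ with $\epsilon,\theta,\eta,\nu$ fixed,*

$$
V(\hat\nu)=O\big(n^{-\min(2\epsilon,\,1)}\big). \tag{4.7}
$$

*In particular, $V(\hat\nu)=O(n^{-2\epsilon})$ for $0<\epsilon\le1/2$.*

**PROOF.** First, let $S_t$ be the first coordinate of the image of $(1,\dots,1)^{\mathsf T}$ after $t$ steps, so that $S_0=1$ and $S_m=S$. For $t<m$, let $S_t'$ be coordinate $2^t+1$ of the same vector. The first $t$ steps act on the blocks $\{1,\dots,2^t\}$ and $\{2^t+1,\dots,2^{t+1}\}$ separately, in the same pattern and with independent angles. Hence $S_t'$ is an independent copy of $S_t$. Step $t+1$ combines them with a new angle $\tau$, independent of both:

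$$
S_{t+1}=S_t\cos\tau+S_t'\sin\tau, \tag{4.8}
$$

$$
S_{t+1}^2=\big[S_t^2\cos^2\tau+(S_t')^2\sin^2\tau\big]+S_tS_t'\sin2\tau. \tag{4.9}
$$

Next, the normal variable $\delta:=\tau-\pi/4$ satisfies $E(\cos k\delta)=2^{-k^2\epsilon/2}$. Therefore

$$
a:=E(\cos\tau+\sin\tau)=\sqrt2\,E(\cos\delta)=2^{(1-\epsilon)/2},\qquad
E(\sin2\tau)=E(\cos2\delta)=4^{-\epsilon}.
$$

Taking expectations in (4.8) and (4.9) gives

$$
E(S_t)=a^t,\qquad E(S_{t+1}^2)=E(S_t^2)+4^{-\epsilon}a^{2t}. \tag{4.10}
$$

Thus $E(S)=n^{(1-\epsilon)/2}$ and $E(S^2)=1+\kappa$. Substitution in (4.1) and (4.2) proves (4.3)–(4.6).

Finally, write $\|W\|:=E(W^2)^{1/2}$. By convexity, the square of the bracket in (4.9) is at most $S_t^4\cos^2\tau+(S_t')^4\sin^2\tau$, whose expectation is $\|S_t^2\|^2$. The last term of (4.9) has norm at most $\|S_tS_t'\|=E(S_t^2)$. So the triangle inequality gives

$$
\|S_{t+1}^2\|\le\|S_t^2\|+E(S_t^2). \tag{4.11}
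$$

Let $\rho:=\max(a^2,\sqrt2)$. Since $\rho>1$, summing (4.10) gives $E(S_t^2)=O(\rho^t)$, and then summing (4.11) gives $\|S^2\|=O(\rho^m)$. Hence

$$
V(S^2)\le\|S^2\|^2=O(\rho^{2m})=O\big(\max(n^{2-2\epsilon},\,n)\big),
$$

and (4.7) follows from (4.2). $\square$

**REMARK 2.** This contains all of Theorem 1 of [10]. With $D:=2^{1+\epsilon}-2^{2\epsilon}$, we have

$$
\frac\kappa n=-\frac{n^{-1}-n^{-\epsilon}}{D},\qquad
1-\frac{\kappa}{n-1}=\frac{n^{1-\epsilon}-1-D(n-1)}{-D(n-1)} .
$$

These identities turn (4.4)–(4.6) into formulas (5.2)–(5.4) of [10]. Those formulas are of the form $0/0$ at $\epsilon=1$, where they must be read as limits. Formulas (5.1) and (5.5) of [10] are (4.3) and the last assertion of the theorem.

Since $\kappa=o(n)$, the theorem shows that

$$
(\hat\theta,\hat\eta,\hat\nu)\ \longrightarrow\ (0,\ 0,\ \nu+\theta^2+\eta^2) \tag{4.12}
$$

in mean square for every $\epsilon>0$. The scheme is therefore inconsistent whenever $(\theta,\eta)\neq(0,0)$.

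**REMARK 3.** The rate (4.7) is exact when $r>0$. If $\tau$ is the last angle, then (4.9) gives $E(S^2\mid\tau)=E(S_{m-1}^2)+a^{2m-2}\sin2\tau$. Consequently

$$
V(S^2)\ge a^{4m-4}\,V(\sin2\tau)=c\,n^{2-2\epsilon},
$$

where $c>0$ depends only on $\epsilon$. By (3.2) and the law of total variance,

$$
V(\hat\nu)\ge\frac{\nu(\nu+1)}{n-1}+c\,r^2n^{-2\epsilon}.
$$

The first term also shows that $V(\hat\nu)=O(n^{-2\epsilon})$ fails for every $\epsilon>1/2$, whatever the value of $r$.

## 5. Comparison and conclusion

The proof in [10] expands $V(\hat\nu)$ over pairs of output beams. It therefore has to follow mixed moments of both quadratures, up to order four, across pairs of levels of the network. In the present proof, (3.1) removes all the beams but the first, and (4.11) removes the calculation of third and fourth moments. What remains is the recursion (4.8) and its square.

The argument also shows that the inconsistency does not depend on the angles being normal. For independent angles with any common distribution, (4.10) holds with $a=\sqrt2\,E\cos(\tau-\pi/4)$ and with $E(\sin2\tau)$ in place of $4^{-\epsilon}$, and (4.11) is unchanged. If $\tau$ is not almost surely constant modulo $2\pi$, then $a^2<2$. Hence $\rho<2$ and $\|S^2\|=o(n)$, and (4.12) follows from (4.1) and (4.2). For every such distribution, the signal leaks out of the first beam and is eventually counted as thermal noise.
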